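# Strong Liftings on Stone–Čech Compactifications of Metric Spaces and Robust Multiplier Rules in Arbitrary Banach Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonconvex nonsmooth uncertain multiobjective problems whose data are locally Lipschitz in the decision variable, uniformly in the uncertain parameters. The decision space is any Banach space and the uncertainty sets are metrizable; in particular, they may be arbitrary sets with the discrete topology. We prove that every local robust weakly efficient solution has Radon measure multipliers on the Stone–Čech compactifications of the uncertainty sets, together with one localized subgradient for each active scenario, such that the integrals sum to zero. No separability, compactness or continuity in the parameters is assumed. The key is a theorem in measure theory: every Radon measure on the Stone–Čech compactification of a metrizable space has an almost strong lifting. The choice of compactification is essential. The rule fails for a continuous convex problem with a compact nonmetrizable uncertainty set. In $L^\infty[0,1]$, its validity for all compactifications of a countably infinite discrete uncertainty set is equivalent to the continuum hypothesis. We also give weak and strong KKT forms under qualification conditions.

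**Keywords** Robust multiobjective optimization · Measure multipliers · Stone–Čech compactification · Strong lifting · Continuum hypothesis

**Mathematics Subject Classification** 90C46 · 90C29 · 49J52 · 28A51 · 54D35

## 1 Introduction

Robust multiobjective optimization judges a decision by its worst performance under each criterion. Its necessary conditions come in Fritz John (FJ), weak Karush–Kuhn–Tucker (WKKT) and strong Karush–Kuhn–Tucker (SKKT) forms. With finitely many scenarios, each form provides weights on the worst cases and one subgradient for each worst case, with weighted sum zero. For convex data, these subgradients are prices that split the problem into deterministic problems, as in scenario decomposition [18].

For infinitely many scenarios there are two kinds of results. Those of the first kind place the origin in a closure of convex combinations of subgradients [1, 2, 16, 17]. Correa, Hantoute and López [4, 5] treated noncompact families of convex functions through the Stone–Čech compactification. Wang, Li and Feng [20] carried this method over to nonconvex uncertain multiobjective problems in arbitrary Banach spaces. Their condition has a multiplier for each objective and constraint, but the individual scenarios remain inside weak\* closed convex hulls.

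Results of the second kind give a measure on the scenarios and a measurable choice of subgradients; see [12, 13] for convex data and [3, 21] for nonconvex data. The standard result is Clarke's theorem [3, Theorem 2.8.2]. It requires a sequentially compact index space and upper semicontinuity in the index. It also requires that the decision space be separable or the index space be metrizable.

If a metric space $U$ is not compact, its compactification $\beta U$ is neither metrizable nor sequentially compact. Spaces of bounded controls and decision rules, such as $L^\infty[0,1]$ and $\ell^\infty$, are not separable. The approach of [20] therefore raises two questions. Does compactification produce actual multipliers on the scenarios in every Banach space? Is there a reason to prefer $\beta U$ to other compactifications?

We answer both questions for uniformly locally Lipschitz data with finite worst-case values.

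- Every Radon measure on $\beta U$, with $U$ metrizable, has an almost strong lifting (Theorem 3.1). The same holds on every compact F-space.
- For metrizable uncertainty sets, the FJ rule with measure multipliers holds on the Stone–Čech compactifications in every Banach space (Theorem 3.3).
- A compact space supports this rule in all Banach spaces exactly when all its Radon measures have almost strong liftings (Theorem 5.1). The rule can fail for continuous convex data (Example 5.1).
- In $\ell^\infty$ or $L^\infty[0,1]$, the rule holds for all compactifications of $\mathbb N$ if and only if the continuum hypothesis holds (Theorem 5.2). For $\beta\mathbb N$, no additional axiom is needed.

The link between strong liftings and disintegration is due to A. and C. Ionescu Tulcea [11], and liftings were applied to convex subdifferentials in [12, 13]. Almost strong liftings exist on compact metrizable spaces and, under the continuum hypothesis, on compact spaces of weight at most $\aleph_1$. Losert [14] showed that they need not exist in general. See [8, 15, 19] for this theory. Example 5.1 adapts Losert's idea, and our transfinite induction is of the kind used in [15]. To our knowledge, Theorem 3.1 is new.

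For separable decision spaces, passing from a closed convex hull to an integral is standard, so the main advance concerns nonseparable spaces. We also use localized subdifferentials. They are contained in those of [20], when the latter are defined with nets, and can be strictly smaller even on the real line.

Section 2 fixes notation and recalls the results we use. Section 3 proves the lifting theorem and the multiplier rule. Section 4 derives the KKT forms, Section 5 examines other compactifications, and Section 6 concludes.

## 2 Preliminaries

We work in ZFC. Throughout, $X$ is a real Banach space, its dual $X^*$ carries the weak\* topology, and $\operatorname{cl}^*\operatorname{co}$ denotes the weak\* closed convex hull. We write $\partial\phi$ for the Clarke subdifferential and $\phi^\circ$ for the Clarke directional derivative. The symbol $\partial_1$ refers to the first variable.

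**Proposition 2.1** [3, Chapter 2] *Let $\phi,\phi_1,\dots,\phi_r$ be $L$-Lipschitz on an open ball containing $x$ and $y$.*

- (a) *The set $\partial\phi(x)$ is nonempty, convex, weak\* compact and bounded by $L$. Its support function is $\phi^\circ(x;\cdot)$. For convex $\phi$, it is the subdifferential of convex analysis.*
- (b) *If $x$ is a local minimizer of $\phi$, then $0\in\partial\phi(x)$.*
- (c) *The set $\partial(\max_j\phi_j)(x)$ lies in the convex hull of those $\partial\phi_j(x)$ for which $\phi_j(x)$ is maximal.*
- (d) *One has $\phi(y)-\phi(x)=\langle\zeta,y-x\rangle$ for some $z\in[x,y]$ and $\zeta\in\partial\phi(z)$.*

Compact spaces are Hausdorff. A *zero set* is the set where a continuous real function vanishes, and its complement is a *cozero set*. The zero sets generate the Baire $\sigma$-algebra. A compact space is an *F-space* if disjoint cozero sets have disjoint closures.

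**Proposition 2.2** *Let $U$ be metrizable, and let a bar denote closure in $\beta U$.*

- (a) [10, Chapter 6] *For closed $Z,Z'\subseteq U$, one has $\overline{Z\cap Z'}=\overline Z\cap\overline{Z'}$ and $\overline Z=\beta Z$.*
- (b) [9], [10, Theorem 14.27] *Every zero set of $\beta U$ disjoint from $U$ is an F-space.*
- (c) [7, Theorem 4.4.1] *Every open cover of $U$ has an open refinement that is a countable union of disjoint families.*

The theorem cited in (b) says that $\beta Y\setminus Y$ is an F-space when $Y$ is locally compact and $\sigma$-compact. It applies to the complement $Y$ of the zero set, because $U\subseteq Y\subseteq\beta U$ implies $\beta Y=\beta U$.

Radon measures on a compact space $T$ are finite, nonnegative and always completed. We use the following consequences of regularity. Every closed set lies in a zero set of equal measure. Every measurable set differs from a Baire set by a null set. Baire sets can be approximated in measure from inside by zero sets.

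A closed set $P$ is *self-supporting* for $\lambda$ if $\lambda(O\cap P)>0$ for every open set $O$ meeting $P$. Every compact set $P$ contains a self-supporting closed set of equal measure, namely the support of $\lambda(\cdot\cap P)$.

Let $A\subseteq T$ be closed, let $\mathcal M(A)$ be the set of Radon probability measures on $A$, and let $S:A\rightrightarrows X^*$ be bounded with nonempty values. A *$\lambda$-selection* of $S$ is a map $\xi$ such that $\xi(t)\in S(t)$ for all $t\in A$ and $\langle\xi(\cdot),h\rangle$ is $\lambda$-measurable for all $h\in X$. Its integral is defined by
$$
\Big\langle\int\xi\,d\lambda,h\Big\rangle=\int\langle\xi(t),h\rangle\,d\lambda(t).
$$
The set of these integrals is denoted by $\int S\,d\lambda$. Requiring $\xi(t)\in S(t)$ only almost everywhere gives the same set.

As in [20], we consider
$$
\text{(UMP)}\qquad\min_{x\in X}\ \big(f_1(x,u_1),\dots,f_l(x,u_l)\big)\quad\text{s.t.}\quad g_i(x,v_i)\le0,\quad i\in I,
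$$
where $K=\{1,\dots,l\}$, $I=\{1,\dots,m\}$, and the parameters $u_k$ and $v_i$ range over nonempty sets $U_k$ and $V_i$. We assume that
$$
F_k(x):=\sup_{u\in U_k}f_k(x,u),\qquad G_i(x):=\sup_{v\in V_i}g_i(x,v)
$$
are finite. We also assume that all $f_k(\cdot,u)$ and $g_i(\cdot,v)$ are $L$-Lipschitz on a common ball around the reference point $\bar x$. Put $C:=\{x:G_i(x)\le0,\ i\in I\}$ and $I(\bar x):=\{i:G_i(\bar x)=0\}$.

**Definition 2.1** A point $\bar x\in C$ is a *local robust weakly efficient solution* of (UMP) if some neighborhood of $\bar x$ contains no $x\in C$ with $F_k(x)<F_k(\bar x)$ for all $k\in K$.

## 3 Optimality Conditions with Measure Multipliers

We begin with a single family. Let $U$ be a dense subspace of a nonempty compact space $T$, and let $f:X\times U\to\mathbb R$ satisfy the following assumption.

**(H)** The function $F:=\sup_{u\in U}f(\cdot,u)$ is finite, and all $f(\cdot,u)$ are $L$-Lipschitz on a common open ball around $\bar x$.

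For nonempty open $W\subseteq T$ and for $t\in T$, put
$$
F_W(x):=\sup_{u\in W\cap U}f(x,u),\qquad \hat f(x,t):=\inf_{W\ni t}F_W(x).
$$
For $T=\beta U$, the function $\hat f$ is the regularization used in [4, 5, 20]. It is upper semicontinuous in $t$, and $F_W=\sup_{t\in W}\hat f(\cdot,t)$. On the ball in (H), each $F_W$ is $L$-Lipschitz, and each $\hat f(\cdot,t)$ is either $L$-Lipschitz or identically $-\infty$. The active set
$$
A:=\{t\in T:\hat f(\bar x,t)=F(\bar x)\}
$$
is nonempty and compact.

For an open set $V$ meeting $A$, let
$$
\Lambda(V):=\operatorname{cl}^*\operatorname{co}\bigcup\{\partial F_W(\bar x):W\subseteq V\text{ open},\ W\cap A\ne\emptyset\}.
$$
The *localized subdifferential* at $t\in A$ is
$$
Df(t):=\bigcap_{V\ni t}\Lambda(V).
$$

For comparison, let $\bar\partial_1\hat f(\bar x,t)$ be the weak\* closed convex hull of all limits of nets $\zeta_j\in\partial_1\hat f(x_j,t_j)$ with $(x_j,t_j)\to(\bar x,t)$ and $\hat f(x_j,t_j)$ finite. This is the construction of [20] with nets in place of sequences. Nets are the appropriate reading because convergent sequences in $\beta\mathbb N$ are eventually constant.

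**Lemma 3.1** *Assume* (H).

- (i) *The mapping $Df$ is bounded and has nonempty convex values and closed graph.*
- (ii) *$\partial F(\bar x)\subseteq\operatorname{cl}^*\operatorname{co}\bigcup_{t\in A}Df(t)$.*
- (iii) *$Df(t)\subseteq\bar\partial_1\hat f(\bar x,t)$ for $t\in A$. If $t$ is isolated, then $Df(t)=\partial_1f(\bar x,t)$.*
- (iv) *If all $f(\cdot,u)$ are convex, then $Df(t)=\partial_1\hat f(\bar x,t)\subseteq\partial F(\bar x)$ for $t\in A$.*

**Proof** (i) The sets $\Lambda(V)$ are nonempty, convex, weak\* compact and bounded by $L$, and they decrease as $V$ shrinks. Hence $Df(t)$ has the same four properties. If $\zeta\notin Df(t)$, choose $V\ni t$ with $\zeta\notin\Lambda(V)$. Then $(V\cap A)\times(X^*\setminus\Lambda(V))$ is a neighborhood of $(t,\zeta)$ that misses the graph.

(ii) Fix $h\in X$ and $c\in\mathbb R$ such that $\langle\cdot,h\rangle<c$ on every $Df(t)$. By compactness, each $t\in A$ has an open neighborhood $V$ with $\langle\cdot,h\rangle<c$ on $\Lambda(V)$, and hence on $\partial F_V(\bar x)$. Finitely many such sets $V_1,\dots,V_r$ cover $A$.

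Outside their union, $\hat f(\bar x,\cdot)\le F(\bar x)-\eta$ for some $\eta>0$. By (H), it follows that $F=\max_jF_{V_j}$ near $\bar x$. Proposition 2.1(c) gives $\langle\cdot,h\rangle<c$ on $\partial F(\bar x)$, and separation yields the inclusion.

(iii) Suppose that $\langle\cdot,h\rangle<c$ on $\bar\partial_1\hat f(\bar x,t)$. By weak\* compactness, the same bound holds on $\partial_1\hat f(x,s)$ whenever $x$ is near $\bar x$, $s$ lies in some open $V\ni t$, and $\hat f(x,s)$ is finite. Proposition 2.1(d) gives
$$
\hat f(x+\tau h,s)\le\hat f(x,s)+c\tau
$$
for $x$ near $\bar x$ and small $\tau>0$, uniformly in $s\in V$. Taking suprema over $s\in W$, we obtain $F_W^\circ(\bar x;h)\le c$ for all nonempty open $W\subseteq V$. Thus $\langle\cdot,h\rangle\le c$ on $Df(t)$, and separation applies. For isolated $t$, take $V=\{t\}$.

(iv) If $W\subseteq V$ meets $A$, then $F_W(\bar x)=F(\bar x)$ and $F_W\le F_V$. Every $\zeta\in\Lambda(V)$ therefore satisfies
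$$
\langle\zeta,x-\bar x\rangle\le F_V(x)-F(\bar x),\qquad x\in X.
$$
Taking the infimum over $V\ni t$ gives $Df(t)\subseteq\partial_1\hat f(\bar x,t)$. Conversely, the convex functions $\hat f(\cdot,t)\le F_V\le F$ agree at $\bar x$ for every $V\ni t$. Hence $\partial_1\hat f(\bar x,t)\subseteq\partial F_V(\bar x)\subseteq\partial F(\bar x)$, which gives the remaining inclusions. $\square$

We want to replace the hull in (ii) by an integral. The Radon–Nikodym theorem will define $\langle\xi(t),h\rangle$ outside a null set depending on $h$. In a nonseparable space, these null sets cannot simply be discarded together. The next notion allows all directions to be treated at once.

**Definition 3.1** A *density system* for a Radon measure $\lambda$ on $T$ assigns to each $t$ in a set $T_0$ of full measure a family $\mathcal F_t$ of measurable sets, such that:

- (D1) $\lambda(O\cap E_1\cap\dots\cap E_r)>0$ whenever $O\ni t$ is open, $r\ge0$ and $E_1,\dots,E_r\in\mathcal F_t$;
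- (D2) for every measurable $E$ and almost every $t\in E$, some member of $\mathcal F_t$ is contained in $E$.

**Remark 3.1** Let $\lambda\neq0$, as we assume whenever liftings are mentioned. A *lifting* is a Boolean homomorphism $\rho$ that selects a representative from each class of measurable sets modulo null sets. It is *almost strong* if one set $T_0$ of full measure satisfies $O\cap T_0\subseteq\rho(O)$ for all open $O$.

An almost strong lifting gives the density system $\mathcal F_t=\{E:t\in\rho(E)\}$. Conversely, by (D1), the family $\mathcal F_t$ and the neighborhoods of $t$ lie in an ultrafilter $\mathcal U_t$ of the measure algebra. Choose $\mathcal U_t$ arbitrarily outside $T_0$, and put $\rho(E)=\{t:E\in\mathcal U_t\}$. Applying (D2) to $E$ and its complement shows that $\rho$ is an almost strong lifting. Thus the two existence statements are equivalent.

**Lemma 3.2** *Let Borel sets $B_1,B_2,\dots$ cover $T$ up to a $\lambda$-null set, and let $H_j\supseteq B_j$ be closed. If every nonzero measure $\lambda(\cdot\cap B_j)$ has a density system on $H_j$, then $\lambda$ has one on $T$.*

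**Proof** Denote the given systems by $(\mathcal F^j_t)$. For almost every $t$, there is a first $j$ such that $t\in B_j$ and $\mathcal F_t^j$ is defined. Put $\mathcal F_t:=\{E\cap B_j:E\in\mathcal F_t^j\}$. These sets are $\lambda$-measurable and satisfy (D1). Given a measurable $E$, apply (D2) for the $j$th system to $E\cap B_j$. The union of the countably many exceptional sets is null. $\square$

**Lemma 3.3** *Every Radon measure on a compact F-space has a density system.*

**Proof** We first show that the intersection of two self-supporting closed sets $P$ and $Q$ is self-supporting. Otherwise, there are $t\in P\cap Q$ and a cozero set $O\ni t$ with $\lambda(O\cap P\cap Q)=0$.

Choose continuous functions $p,q\ge0$ that vanish on $P$ and $Q$, respectively, and satisfy
$$
\lambda(\{p=0\}\setminus P)=\lambda(\{q=0\}\setminus Q)=0.
$$
Then $O\cap\{p<q\}$ contains almost every point of $O\cap P$. Since $P$ is self-supporting, every neighborhood of $t$ meets $O\cap P$ in positive measure. Hence $t$ lies in the closure of $O\cap\{p<q\}$. By symmetry, it also lies in the closure of $O\cap\{q<p\}$. These are disjoint cozero sets, a contradiction.

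For $t\in\operatorname{supp}\lambda$, let $\mathcal F_t$ consist of all self-supporting closed sets containing $t$. Their finite intersections are self-supporting, which gives (D1). Every measurable set is, up to a null set, a countable union of self-supporting closed subsets. This gives (D2). $\square$

For a general metric space, $\beta U$ is not an F-space. The next lemma handles the part of a measure that Proposition 2.2(b) does not cover.

**Lemma 3.4** *Let $U$ be metrizable, and let $\lambda$ be a Radon measure on $T=\beta U$ that vanishes on every zero set disjoint from $U$. Then $\lambda$ has a density system.*

**Proof** *Step 1: the trace measure.* By inner approximation, every Baire set disjoint from $U$ is null. Every closed $Z\subseteq U$ has the form $H_Z\cap U$ for a zero set $H_Z$ of $T$. Consequently,
$$
\nu(B\cap U):=\lambda(B),\qquad B\subseteq T\text{ Baire},
$$
defines a countably additive measure on all Borel sets of $U$. Like every finite Borel measure on a metric space, $\nu$ is inner regular with respect to closed sets.

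We have $\overline Z\subseteq H_Z$. A compact subset of $H_Z\setminus\overline Z$ lies in a zero set contained in $H_Z\setminus\overline Z$, and this zero set misses $U$. Therefore
$$
\lambda(H_Z\setminus\overline Z)=0,\qquad\lambda(\overline Z)=\nu(Z).\tag{1}
$$

*Step 2: reduction to open partitions.* Fix a metric on $U$, a number $\varepsilon>0$ and an integer $n\ge1$. By Proposition 2.2(c), $U$ is covered by disjoint families $\mathcal G_1,\mathcal G_2,\dots$ of open sets of diameter at most $1/n$. Put $O_j=\bigcup\mathcal G_j$.

Choose finitely many closed sets $Y_j\subseteq O_j\setminus\bigcup_{i<j}O_i$ whose union $Y^n$ satisfies $\nu(U\setminus Y^n)<2^{-n}\varepsilon$. The sets $O\cap Y_j$, with $O\in\mathcal G_j$, partition $Y^n$ into relatively open sets.

The closed set $Y=\bigcap_nY^n$ satisfies $\lambda(T\setminus\overline Y)<\varepsilon$ by (1). Taking common refinements, we obtain successively finer partitions $\mathcal P_n$ of $Y$ into relatively open cells of diameter at most $1/n$.

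The restriction of $\lambda$ to $\overline Y=\beta Y$ satisfies the hypothesis of the lemma. Indeed, by Tietze's theorem, a zero set of $\overline Y$ missing $Y$ equals $H\cap\overline Y$ for a zero set $H$ of $T$. It lies in the zero set $H\cap H_Y$, which misses $U$.

By Lemma 3.2, applied with $\varepsilon=1,1/2,1/3,\dots$, it suffices to treat these restrictions. We may thus assume that $U$ itself has the partitions $\mathcal P_n$.

*Step 3: the system and* (D2). Let $\Sigma_n$ consist of all unions of cells of $\mathcal P_n$. These are increasing $\sigma$-algebras of Borel sets. Together they generate the Borel $\sigma$-algebra, because every open set is the union, over $n$, of the cells of $\mathcal P_n$ that it contains.

For each measurable $E\subseteq T$, fix a Baire set $E'$ equal to $E$ almost everywhere. Fix also $\Sigma_n$-measurable versions of the conditional expectations
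$$
e_n^E:=\mathbb E_\nu[\,1_{E'\cap U}\mid\Sigma_n\,].
$$
Each $e_n^E$ is constant on the cells of $\mathcal P_n$. For $t\in\operatorname{supp}\lambda$, declare that $E\in\mathcal F_t$ if
$$
e_n^E\to1\ \text{ uniformly on some closed }Z\subseteq U\text{ with }t\in\overline Z.\tag{2}
$$

By martingale convergence, $e_n^E\to1$ almost everywhere on $E'\cap U$. Given $\varepsilon>0$, Egorov's theorem and inner regularity provide a closed $Z\subseteq U$ on which the convergence is uniform and for which $\nu((E'\cap U)\setminus Z)<\varepsilon$. By (1),
$$
\lambda(E\setminus\overline Z)=\lambda(E'\setminus H_Z)<\varepsilon.
$$
Hence $E\in\mathcal F_t$ for almost every $t\in E$.

*Step 4: verification of* (D1). The case $r=0$ holds because $t\in\operatorname{supp}\lambda$. Let $r\ge1$ and $E_1,\dots,E_r\in\mathcal F_t$, with sets $Z_1,\dots,Z_r$ as in (2). Suppose that $\lambda(O\cap\bigcap_jE_j)=0$ for some open $O\ni t$. We may take $O$ to be a cozero set.

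Choose $n_0$ such that $e_n^{E_j}\ge1-1/(2r)$ on $Z_j$ for all $j$ and all $n\ge n_0$. For such $n$, let $N_n\in\Sigma_n$ be the union of the cells that lie in $O$ and meet $\bigcap_jZ_j$. The same inequalities hold on $N_n$, so
$$
\nu(N_n\setminus E_j')=\int_{N_n}(1-e_n^{E_j})\,d\nu\le\frac{\nu(N_n)}{2r}.
$$
It follows that
$$
\tfrac12\nu(N_n)\le\nu\Big(N_n\cap\bigcap_jE_j'\Big)\le\lambda\Big(O\cap\bigcap_jE'_j\Big)=0.
$$

Thus $N=\bigcup_{n\ge n_0}N_n$ is open in $U$ and $\nu$-null. It contains $O\cap\bigcap_{j=1}^rZ_j$, since the diameters of the cells tend to zero.

Put $Z_0=U\setminus N$. By (1), the closed set $\overline{Z_0}$ has full measure, so it contains $t$. Proposition 2.2(a) gives
$$
t\in\bigcap_{j=0}^r\overline{Z_j}=\overline{\bigcap_{j=0}^rZ_j}.
$$
But the neighborhood $O$ of $t$ misses $\bigcap_{j=0}^rZ_j$. This contradiction proves (D1). $\square$

**Theorem 3.1** *Let $T$ be a compact F-space, or let $T=\beta U$ with $U$ metrizable. Then every nonzero Radon measure on $T$ has a density system, and hence an almost strong lifting.*

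**Proof** The first case is Lemma 3.3. In the second, choose zero sets $H_1,H_2,\dots$ disjoint from $U$ whose union has the largest possible measure. Put $B_0=T\setminus\bigcup_jH_j$.

The restriction of $\lambda$ to each $H_j$ has a density system by Proposition 2.2(b) and Lemma 3.3. By maximality, $\lambda(\cdot\cap B_0)$ satisfies the hypothesis of Lemma 3.4. Now apply Lemma 3.2 and Remark 3.1. $\square$

The next lemma converts density systems into subgradient selections. Part (b) is needed only in Section 5.

**Lemma 3.5** *Let $A$ be a nonempty closed subset of a compact space $T$. Let $S:A\rightrightarrows X^*$ be bounded, with nonempty convex values and closed graph. Suppose that either*

- (a) *every Radon probability measure on $T$ has a density system, or*
- (b) *$X$ has a dense subset of cardinality at most $\aleph_1$.*

*Then*
$$
\operatorname{cl}^*\operatorname{co}\bigcup_{t\in A}S(t)=\bigcup_{\lambda\in\mathcal M(A)}\int S\,d\lambda.
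$$

**Proof** The inclusion $\supseteq$ follows by separation. Let $x^*$ belong to the left side, and let $L$ bound the values of $S$.

The graph of $S$ is compact, so $\sigma(t,h):=\max_{\zeta\in S(t)}\langle\zeta,h\rangle$ is upper semicontinuous in $t$. The map $\pi\mapsto\int\zeta\,d\pi(t,\zeta)$ on $\mathcal M(\operatorname{gph}S)$ is affine and weak\* continuous. Its range is compact and convex and contains every $S(t)$. Hence $x^*=\int\zeta\,d\pi$ for some $\pi$.

Let $\lambda$ be the first marginal of $\pi$, also regarded as a measure on $T$. For each $h\in X$, the Radon–Nikodym theorem gives a function $r_h$ such that
$$
\int_Er_h\,d\lambda=\int_{\{t\in E\}}\langle\zeta,h\rangle\,d\pi(t,\zeta)
$$
for all measurable $E$. The map $h\mapsto r_h\in L^\infty(\lambda)$ is linear with norm at most $L$. Moreover,
$$
r_h\le\sigma(\cdot,h)\ \text{ a.e.},\qquad\int r_h\,d\lambda=\langle x^*,h\rangle.\tag{3}
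$$
It suffices to find $\xi(t)\in S(t)$ such that, for each $h$, one has $\langle\xi(\cdot),h\rangle=r_h$ almost everywhere.

(a) Take a density system for $\lambda$. By (D1), $T_0\subseteq\operatorname{supp}\lambda\subseteq A$. For $t\in T_0$, the intersections $E$ in (D1) are directed by reverse inclusion. Each defines a functional $b_E$ of norm at most $L$ by
$$
\langle b_E,h\rangle=\frac1{\lambda(E)}\int_Er_h\,d\lambda.
$$
Let $\xi(t)$ be a weak\* cluster point of this net.

If $c>\sigma(t,h)$, then $\sigma(\cdot,h)<c$ near $t$ in $A$. By (3), $\langle b_E,h\rangle\le c$ eventually. Thus $\langle\xi(t),h\rangle\le\sigma(t,h)$ for all $h$, and so $\xi(t)\in S(t)$. On $A\setminus T_0$, choose $\xi(t)\in S(t)$ arbitrarily.

For rational $q$, property (D2) gives $\langle\xi(t),h\rangle\le q$ for almost every $t\in\{r_h\le q\}$. Hence $\langle\xi(\cdot),h\rangle\le r_h$ almost everywhere. Replacing $h$ by $-h$ gives equality.

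(b) Let $(h_\alpha)_{\alpha<\omega_1}$ be dense in $X$. We recursively construct functions $s_\alpha$ on $A$, equal to $r_{h_\alpha}$ almost everywhere, such that the compact sets
$$
S_\alpha(t):=\{\zeta\in S(t):\langle\zeta,h_\gamma\rangle=s_\gamma(t)\text{ for all }\gamma<\alpha\}
$$
are nonempty for every $t\in A$. At limit stages, including $\omega_1$, nonemptiness follows from compactness.

Let $\alpha<\omega_1$. Since $\alpha$ is countable, (3) shows that outside one null set,
$$
q\,r_{h_\alpha}(t)+\sum_{\gamma<\alpha}q_\gamma s_\gamma(t)\le\sigma\Big(t,\ qh_\alpha+\sum_{\gamma<\alpha}q_\gamma h_\gamma\Big)
$$
for all rational coefficients of which only finitely many are nonzero. At such $t$, finite-dimensional separation and compactness give $\zeta\in S_\alpha(t)$ with $\langle\zeta,h_\alpha\rangle=r_{h_\alpha}(t)$. At the remaining $t$, take any $\zeta\in S_\alpha(t)$. In both cases, put $s_\alpha(t)=\langle\zeta,h_\alpha\rangle$.

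Finally, choose $\xi(t)\in S_{\omega_1}(t)$. The required equality holds for each $h_\alpha$, and it extends to each $h\in X$ by approximation with a sequence. $\square$

We say that the *integral rule* holds for $f$ on $T$ at $\bar x$ if
$$
\partial F(\bar x)\subseteq\bigcup_{\lambda\in\mathcal M(A)}\int Df\,d\lambda.\tag{4}
$$

**Theorem 3.2** *Let $X$ be any Banach space, let $U$ be metrizable, let $T=\beta U$, and assume* (H). *Then*
$$
\partial F(\bar x)\subseteq\operatorname{cl}^*\operatorname{co}\bigcup_{t\in A}Df(t)=\bigcup_{\lambda\in\mathcal M(A)}\int Df\,d\lambda.
$$

**Proof** Combine Lemma 3.1(i) and (ii), Theorem 3.1 and Lemma 3.5(a). $\square$

We return to (UMP). Let $\mathfrak U_k(\bar x)\subseteq\beta U_k$ and $\mathfrak V_i(\bar x)\subseteq\beta V_i$ be the active sets of $f_k$ and $g_i$.

**Definition 3.2** A *multiplier system* at $\bar x\in C$ consists of Radon measures $\theta_k$ on $\mathfrak U_k(\bar x)$ and $\lambda_i$ on $\mathfrak V_i(\bar x)$, together with $\theta_k$-selections $\xi_k$ of $Df_k$ and $\lambda_i$-selections $\eta_i$ of $Dg_i$, such that
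$$
\sum_{k\in K}\int\xi_k\,d\theta_k+\sum_{i\in I}\int\eta_i\,d\lambda_i=0,\tag{5}
$$
$$
\sum_{k\in K}\|\theta_k\|+\sum_{i\in I}\|\lambda_i\|=1,\qquad\lambda_i=0\ \text{ for }i\notin I(\bar x).\tag{6}
$$
Here $\|\cdot\|$ denotes total mass.

The following is our main optimality result.

**Theorem 3.3** *Let $X$ be any Banach space, let all $U_k$ and $V_i$ be metrizable, and let the finiteness and uniform Lipschitz assumptions of Section 2 hold. Then every local robust weakly efficient solution $\bar x$ of* (UMP) *has a multiplier system.*

**Proof** The function
$$
x\mapsto\max\{F_k(x)-F_k(\bar x),\ G_i(x):k\in K,\ i\in I\}
$$
vanishes at $\bar x$. A point where it is negative is feasible and strictly improves every objective, so $\bar x$ is a local minimizer.

By Proposition 2.1(b) and (c), there are nonnegative numbers $a_k,b_i$ with sum one, and there are $x_k^*\in\partial F_k(\bar x)$ and $y_i^*\in\partial G_i(\bar x)$, such that
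$$
\sum_ka_kx_k^*+\sum_ib_iy_i^*=0,\qquad b_i=0\ \text{ for }i\notin I(\bar x).
$$
Represent each $x_k^*$ and $y_i^*$ by Theorem 3.2, and multiply the resulting probability measures by $a_k$ and $b_i$. This gives (5) and (6). $\square$

For convex data, we obtain an exact formula with no closure operation.

**Corollary 3.1** *In the setting of Theorem 3.2, suppose that all $f(\cdot,u)$ are convex. Then*
$$
\partial F(\bar x)=\bigcup_{\lambda\in\mathcal M(A)}\int\partial_1\hat f(\bar x,t)\,d\lambda(t).
$$
*In particular, $\bar x$ minimizes $F$ if and only if there are $\lambda\in\mathcal M(A)$ and a bounded weak\* $\lambda$-measurable map $\xi:A\to X^*$ with $\int\xi\,d\lambda=0$ such that $\bar x$ minimizes $\hat f(\cdot,t)-\langle\xi(t),\cdot\rangle$ for every $t\in A$.*

**Proof** Apply Theorem 3.2 and Lemma 3.1(iv), noting that $\partial F(\bar x)$ is convex and weak\* closed. $\square$

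**Remark 3.2**

- (i) Every set is metrizable in the discrete topology. With that choice, Theorem 3.3 applies to arbitrary uncertainty sets, and each original scenario contributes an ordinary Clarke subgradient at $\bar x$.
- (ii) By Lemma 3.1(iii) and separation, (5) implies the inclusion of [20, Theorem 3.1], read with nets.

The first example shows that the localized rule can be strictly sharper. It also shows why it is useful to allow topologies other than the discrete one.

**Example 3.1** Let $X=U=\mathbb R$ with the usual topology, and let
$$
f(x,u)=x-2\min\{|x-u|,1\}.
$$
Then $F(x)=x$ has no local minimizer. At any $\bar x$, the only active scenario is $u=\bar x$, and $\partial_1f(\bar x,\bar x)=[-1,3]$. The condition of [20] therefore holds at every point.

For every open $W$ containing the active scenario, $F_W(x)=x$ near $\bar x$. Hence $Df(\bar x)=\{1\}$, and (5) rejects every point. With the discrete topology on $U$, one would have $Df(\bar x)=[-1,3]$.

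**Example 3.2** Let $U$ and $V$ be nonempty discrete sets. Take $X=\ell^\infty(U\times V)$, $f(x,u)=\sup_vx(u,v)$ and $\bar x=0$. Then $\partial F(0)$ consists of all finitely additive probabilities on $U\times V$. For an ultrafilter $t\in\beta U$,
$$
\hat f(x,t)=\inf_{E\in t}\ \sup_{E\times V}x.
$$
Thus $\partial_1\hat f(0,t)$ consists of the finitely additive probabilities that give mass one to $E\times V$ for every $E\in t$. Corollary 3.1 says that every finitely additive probability on $U\times V$ has conditional probabilities indexed by $\beta U$. Disintegration over $U$ itself is not always possible [6].

## 4 Constraint Qualification and Regularity Condition

In a multiplier system, some or all of the measures $\theta_k$ may vanish. We now characterize when this is excluded. The uncertainty sets remain metrizable. For $\bar x\in C$ and $J\subseteq K$, put
$$
Q_J:=\operatorname{cl}^*\operatorname{co}\Bigg(\bigcup_{k\in J}\ \bigcup_{t\in\mathfrak U_k(\bar x)}Df_k(t)\ \cup\bigcup_{i\in I(\bar x)}\ \bigcup_{t\in\mathfrak V_i(\bar x)}Dg_i(t)\Bigg).
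$$

**Definition 4.1** The *localized constraint qualification* (LCQ) holds at $\bar x$ if $0\notin Q_\emptyset$. The *localized regularity condition* (LRC) holds at $\bar x$ if $0\notin Q_{K\setminus\{j\}}$ for every $j\in K$.

By Lemma 3.1(iii), these conditions follow from the corresponding Mangasarian–Fromovitz conditions of [20], read with nets.

**Theorem 4.1** *Under the assumptions of Theorem 3.3, let $\bar x\in C$.*

- (i) *The LCQ holds if and only if every multiplier system at $\bar x$ has some $\theta_k\neq0$.*
- (ii) *The LRC holds if and only if every multiplier system at $\bar x$ has all $\theta_k\neq0$.*

*In particular, a local robust weakly efficient solution has a WKKT multiplier system under the LCQ and an SKKT multiplier system under the LRC.*

**Proof** We show that $0\in Q_J$ exactly when some multiplier system has $\theta_k=0$ for all $k\notin J$. If such a system exists, then (5), (6) and separation give $0\in Q_J$.

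Conversely, $Q_J$ is the convex hull of the finitely many weak\* compact convex sets
$$
\operatorname{cl}^*\operatorname{co}\bigcup_tDf_k(t)\quad(k\in J),\qquad\operatorname{cl}^*\operatorname{co}\bigcup_tDg_i(t)\quad(i\in I(\bar x)).
$$
Write $0$ as a convex combination of one point from each set, and represent these points by Theorem 3.2. This produces the required system.

The choices $J=\emptyset$ and $J=K\setminus\{j\}$ give (i) and (ii). The last assertion follows from Theorem 3.3. $\square$

**Corollary 4.1** *Suppose in addition that all $f_k(\cdot,u)$ and $g_i(\cdot,v)$ are convex, and that some $x_0$ satisfies $G_i(x_0)<0$ for all $i$. Then $\bar x\in C$ is globally robust weakly efficient if and only if it has a multiplier system with some $\theta_k\ne0$.*

**Proof** By Lemma 3.1(iv), every $\zeta\in Q_\emptyset$ satisfies $\langle\zeta,x_0-\bar x\rangle\le\max_iG_i(x_0)<0$. The LCQ follows, and Theorem 4.1 gives necessity.

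Conversely, let $x\in C$. Pairing (5) with $x-\bar x$ and using Lemma 3.1(iv) gives
$$
0\le\sum_k\|\theta_k\|\big(F_k(x)-F_k(\bar x)\big)+\sum_i\|\lambda_i\|G_i(x).
$$
Since some $\theta_k\ne0$, the point $x$ cannot strictly improve every objective. $\square$

## 5 The Choice of Compactification

Lemma 3.1 holds on every compactification, so the validity of a rule stated with closed convex hulls gives no reason to prefer $\beta U$. The integral rule behaves differently. We first show that strong liftings are necessary for it. The argument adapts the classical one for disintegrations [11].

**Theorem 5.1** *For a nonempty compact space $T$, the following are equivalent.*

- (a) *Every Radon probability measure on $T$ has an almost strong lifting.*
- (b) *The integral rule* (4) *holds for every Banach space $X$, every dense $U\subseteq T$ and every $f$ satisfying* (H).
- (c) *For every Banach space $X$, every $f:X\times T\to\mathbb R$ that is convex and uniformly Lipschitz in $x$ and upper semicontinuous in $t$, and every minimizer $\bar x$ of $F$, there is $\lambda\in\mathcal M(A)$ with $0\in\int\partial_1f(\bar x,t)\,d\lambda(t)$.*

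**Proof** Remark 3.1 and Lemmas 3.1 and 3.5(a) give (a)$\Rightarrow$(b). For (b)$\Rightarrow$(c), take $U=T$, note that $\hat f=f$, and use Lemma 3.1(iv).

Assume (c). Let $\mu\in\mathcal M(T)$ and $X=L^\infty(\mu)$. For $t\in\operatorname{supp}\mu$, put
$$
p_t(x):=\inf_{O\ni t\text{ open}}\ \operatorname*{ess\,sup}_Ox,\qquad f(x,t):=\max\Big\{p_t(x)-\int x\,d\mu,\ -1\Big\}.
$$
Outside the support, put $f(x,t)=-1$. This family is convex and $2$-Lipschitz in $x$, and upper semicontinuous in $t$. By compactness, $\max_tp_t(x)=\operatorname{ess\,sup}x$. Hence $0$ minimizes $F$, with active set $\operatorname{supp}\mu$.

Let $\lambda$ and $\xi$ be given by (c), and put $\phi_t(x)=\langle\xi(t),x\rangle+\int x\,d\mu$. Then
$$
\phi_t\le p_t,\qquad\int\phi_t(x)\,d\lambda(t)=\int x\,d\mu.\tag{7}
$$
Thus $\phi_t$ is positive and $\phi_t(1)=1$. For continuous $g$, we have $p_t(\pm(g-g(t))x)=0$, and therefore $\phi_t(gx)=g(t)\phi_t(x)$.

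Applying (7) to $g$ gives $\lambda=\mu$. Applying it to $gx$ then gives $\phi_t(x)=x(t)$ almost everywhere. The family $\mathcal F_t=\{E:\phi_t(1_E)=1\}$ is closed under finite intersections, contains the open neighborhoods of $t$, and contains no null set. It also contains a given $E$ for almost every $t\in E$. It is therefore a density system, and (a) follows. $\square$

The next example shows failure even for jointly continuous convex data. The device of coupling pairs of coordinates and finding a free pair among $\aleph_2$ indices comes from Losert [14]; see also [8, Section 453].

**Example 5.1** Let $\Gamma$ have cardinality $\aleph_2$. For $J\subseteq\Gamma$, write $[J]^2$ for the set of its two-element subsets. The uncertainty set is the compact space
$$
T=\{0,1\}^{[\Gamma]^2}
$$
of all graphs with vertex set $\Gamma$.

*Step 1: a random graph.* Take independent $\{0,1\}$-valued variables $z_a$, $a\in\Gamma$, and $w_e$, $e\in[\Gamma]^2$, with $\mathbb P(z_a=1)=4/5$ and $\mathbb P(w_e=1)=1/2$. Their joint law is the Radon product measure. Let $\mu\in\mathcal M(T)$ be its image under the continuous map
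$$
t_{\{a,b\}}=(1-z_az_b)\,w_{\{a,b\}}.
$$

We claim that, for every self-supporting closed $P\subseteq T$, there is a countable $J\subseteq\Gamma$ such that membership in $P$ depends only on the coordinates in $[J]^2$. Choose a countable intersection $Z\supseteq P$ of clopen sets with $\mu(Z\setminus P)=0$. It depends only on $[J]^2$ for some countable $J$.

Let $t\in P$, and let $t'$ agree with $t$ on $[J]^2$. A basic neighborhood of $t'$ has the form $O'\cap O''$. Here $O'$ fixes finitely many coordinates in $[J]^2$, and $O''$ fixes finitely many pairs that each have an endpoint outside $J$.

Consider the event that $z_a=0$ for all these endpoints $a\notin J$ and that $w_e=t'_e$ for all these pairs $e$. It has probability $c>0$, forces the graph into $O''$, and is independent of the coordinates in $[J]^2$. Hence
$$
\mu(P\cap O'\cap O'')=\mu(Z\cap O'\cap O'')\ge c\,\mu(Z\cap O')>0,
$$
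because $O'$ meets $P$ at $t$. Since $P$ is closed, $t'\in P$. This proves the claim.

*Step 2: the problem.* Let $\mathcal O$ be the family of clopen subsets of $T$. It has cardinality $\aleph_2$, so $X_0:=\ell^1(\Gamma\sqcup\mathcal O)$ is isometric to $\ell^1(\aleph_2)$. Define
$$
S(t):=\{s\in[0,1]^\Gamma:s_a+s_b\le1\text{ whenever }t_{\{a,b\}}=1\},
$$
$$
f(x,t):=\max_{s\in S(t)}\sum_{a\in\Gamma}x_a\Big(s_a-\frac45\Big)+\sum_{O\in\mathcal O}x_O\big(1_O(t)-\mu(O)\big).
$$

Each $f(\cdot,t)$ is sublinear and $1$-Lipschitz. If $x$ has finite support, then $f(x,\cdot)$ depends on finitely many coordinates, because a vector feasible for an induced subgraph can be extended by zero. It follows that $f$ is jointly continuous.

In the random model, $z\in S(t)$ always holds. Thus $\int f(x,t)\,d\mu(t)\ge0$ for every $x$. Consequently, $\bar x=0$ minimizes $F$ globally, and every scenario is active there. Moreover,
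$$
Df(t)=\partial_1f(0,t)=\Big\{\Big(\big(s_a-\tfrac45\big)_a,\ \big(1_O(t)-\mu(O)\big)_O\Big):s\in S(t)\Big\}.
$$

*Step 3: there is no multiplier.* Suppose that $\int\xi\,d\lambda=0$ for some $\lambda\in\mathcal M(T)$ and some $\lambda$-selection $\xi$ of $Df$. The coordinates indexed by $\mathcal O$ force $\lambda=\mu$. The other coordinates give $s(t)\in S(t)$ such that each $s_a$ is $\mu$-measurable and has mean $4/5$.

Hence $\mu\{s_a>1/2\}\ge3/5$. Choose a self-supporting closed set $P_a\subseteq\{s_a>1/2\}$ with $\mu(P_a)>1/2$. By Step 1, it depends only on $[J_a]^2$ for a countable set $J_a\ni a$.

Take $\Gamma_1\subseteq\Gamma$ of cardinality $\aleph_1$. Choose $b\notin\bigcup_{a\in\Gamma_1}J_a$, and then choose $a\in\Gamma_1\setminus J_b$. Neither $P_a$ nor $P_b$ depends on the coordinate $\{a,b\}$. The two sets intersect, since each has measure greater than $1/2$.

We can therefore find $t\in P_a\cap P_b$ with $t_{\{a,b\}}=1$. At this point $s_a(t)+s_b(t)>1$, contrary to $s(t)\in S(t)$.

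**Remark 5.1** In Example 5.1 we have $\beta T=T$. Thus metrizability in Theorem 3.3 cannot be replaced by complete regularity. If the same uncertainty set is given the discrete topology, Theorem 3.3 provides a multiplier system on the resulting compactification. Compactifying in this way can therefore restore multipliers even when the original uncertainty set is compact and the data are continuous.

For a countable uncertainty set and a standard decision space, the dependence on the compactification becomes a question of set theory.

**Theorem 5.2** *Let $X=\ell^\infty$ or $X=L^\infty[0,1]$. The following are equivalent.*

- (a) *$2^{\aleph_0}=\aleph_1$.*
- (b) *The integral rule* (4) *holds for every compact $T$, every dense $U\subseteq T$ and every $f:X\times U\to\mathbb R$ satisfying* (H).
- (c) *For every compactification of the discrete space $\mathbb N$, every uniformly Lipschitz convex family $f:X\times\mathbb N\to\mathbb R$ with finite supremum $F$, and every minimizer $\bar x$ of $F$, there is $\lambda\in\mathcal M(A)$ with $0\in\int\partial_1\hat f(\bar x,t)\,d\lambda(t)$.*

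**Proof** Both spaces have cardinality $2^{\aleph_0}$. Thus (a)$\Rightarrow$(b) follows from Lemmas 3.1 and 3.5(b), and (b)$\Rightarrow$(c) follows from Lemma 3.1(iv).

Suppose that (a) fails, so that $\aleph_2\le2^{\aleph_0}$. Let $T$, $X_0$ and $f$ be as in Example 5.1. A product of at most $2^{\aleph_0}$ separable spaces is separable [7, Section 2.3]. Hence $T$ contains a sequence $(t_n)_{n\ge1}$ with every tail dense.

The dual unit ball of $X_0$ is also such a product. Evaluation on a countable dense subset of this ball embeds $X_0$ isometrically in $\ell^\infty$, which in turn embeds isometrically in $L^\infty[0,1]$. We may therefore regard $X_0$ as a subspace of $X$. Put
$$
\tilde f(x,t):=\inf_{y\in X_0}\{f(y,t)+\|x-y\|\},\qquad p(x):=\limsup_n\tilde f(x,t_n).
$$
These functions are sublinear and $1$-Lipschitz in $x$. On $X_0$, we have $\tilde f=f$ and $p=\max_tf(\cdot,t)\ge0$. By the Hahn–Banach theorem, there is $x^*\in X^*$ with $x^*\le p$ and $x^*|_{X_0}=0$. Define
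$$
\varphi(x,n):=\tilde f(x,t_n)-\langle x^*,x\rangle-\frac1n.
$$
This family is convex and $2$-Lipschitz. Its supremum is finite, is at least $p-x^*\ge0$, and vanishes at $0$. Hence $0$ is a minimizer.

Identify $n$ with $(t_n,1/n)\in T\times[0,1]$. The closure of these points is a compactification of $\mathbb N$ with remainder $T\times\{0\}$. The active set at $0$ is exactly this remainder, and
$$
\hat\varphi(y,(t,0))=f(y,t),\qquad y\in X_0.
$$
If (c) held, restricting the resulting subgradients to $X_0$ would give a multiplier in Example 5.1. Therefore (c) fails. $\square$

## 6 Conclusions

For uniformly locally Lipschitz data and metrizable uncertainty sets, the Stone–Čech compactification preserves the form of the finite-scenario multiplier rule in every Banach space. There are measures on the worst cases and one localized subgradient for each of them, and the stationarity equation is exact. This rests on the existence of almost strong liftings on $\beta U$.

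Other compactifications need not share this property. In $L^\infty[0,1]$, the statement that all compactifications of $\mathbb N$ support the rule is equivalent to the continuum hypothesis. We have not characterized the Banach spaces in which every compactification works. Nor have we addressed whether the selections can be taken in nonconvex limiting subdifferentials.
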